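# WHEN A SHARED RANDOM EFFECT COUNTS AS AN EXTRA OUTCOME IN NONPARAMETRIC CLUSTER ANALYSIS OF LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study subgroups in short longitudinal records whose outcomes are linked by a shared random effect. The laws of the random effect and of the serially dependent errors are unspecified and may differ between subgroups. Nonparametric mixtures ordinarily need three conditionally independent outcomes. We show that the unobserved random effect can serve as one of them. When all moments are finite, Kruskal's rank condition for $M+1$ outcomes identifies the subgroups from $M\ge2$ outcomes, provided that ranks are computed over the field of functions with a rational addition theorem. An example based on elliptic functions shows that ordinary ranks do not suffice. We then consider two outcomes whose contrasts have linearly independent laws across subgroups, and a random intercept whose variance differs between subgroups by at least $\kappa\gg n^{-1/2}$. Under moment and design conditions, an explicit estimator finds the number of subgroups and estimates their $r$-smooth mean curves from $n$ subjects with squared error $n^{-2r/(2r+1)}+(n\kappa^2)^{-1}$. This rate is minimax, and it would not improve if the random effects were observed.

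*Key words and phrases:* Addition theorem, identifiability, Kruskal's theorem, minimax rate, random effects.

## 1. Introduction

Longitudinal studies often record a few outcomes at a few visits on many subjects, with the aim of finding subgroups that follow different trajectories. The measurements of a subject are dependent both over time and across outcomes, and the laws behind this dependence are rarely known. This matters for clustering, because non-normal variation in one population can be mistaken for several subgroups (Bauer and Curran (2003)).

Lv et al. (2020) link the outcomes by a shared random effect with an unspecified law, and cluster subjects by pairwise fusion (Ma and Huang (2017)). Their error bound, like the theory of Vogt and Linton (2017), requires the number of measurements per subject to grow. Yet their numerical work uses two outcomes and as few as three visits, and they argue that the correlation between outcomes helps to distinguish subgroups. This leaves open whether such short records determine the subgroups at all, and what the correlation contributes.

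The theory of nonparametric mixtures treats short records under conditional independence. Two outcomes do not identify the mixture in general (Hall and Zhou (2003)). Three do under a rank condition, as Allman, Matias and Rhodes (2009) deduce from the theorem of Kruskal (1977), and estimators are given by Song et al. (2014) and Bonhomme, Jochmans and Robin (2016). However, a shared random effect destroys conditional independence. It can be removed by differencing within each outcome, but three outcomes are then still needed.

Other results use fewer outcomes by restricting the errors. Gassiat and Rousseau (2016) take the subgroup laws to be translates of one law. Kitamura and Laage (2018) and Aragam and Yang (2023) take the errors to be independent of a covariate. Kotlarski (1967) separates a shared effect from two independent errors, but in a single population.

Our aim is to determine what the random effect contributes when every law is unspecified and may vary between subgroups. We obtain three main results.

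First, when all moments are finite, the random effect enters Kruskal's condition as a full additional outcome, once ranks are taken over a suitable function field (Theorem 1). If this change of field leaves the ranks unaltered, every uniqueness theorem for complex tensors carries over. We give checkable conditions for the ranks, and show that the change of field cannot be omitted.

Second, for two outcomes whose contrasts have linearly independent laws, finite means are enough. The subgroups are identified if their random effects have different characteristic functions near zero, and this can fail when two of them have the same law (Theorem 2).

Third, in the same setting, with random intercepts of different variances and under moment and design conditions, an explicit estimator attains the minimax rate with a bounded number of visits (Theorems 3 and 4). A variant is root-$n$ consistent for fixed designs with a common error law, which covers the balanced simulation designs of Lv et al. (Theorem 5).

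Several tools are borrowed. The proof of Theorem 1 combines Kruskal's theorem with a standard linear-disjointness argument from differential algebra (Kolchin (1973)). Elliptic solutions of related functional equations are known (Braden and Buchstaber (1997)). Recovering latent classes by diagonalization goes back to Anderson (1954), and Hu and Shum (2012) cancel nuisance factors in a related way. Our estimator uses kernel features as in Song et al. (2014), singular value thresholding as in Kwon and Mbakop (2021), and reweighting as in Bonhomme, Jochmans and Robin (2016). To our knowledge, obtaining the missing outcome from an unobserved random effect is new.

Section 2 gives the model and Section 3 the identification results. Section 4 describes the estimator, and Section 5 its asymptotic properties. Section 6 contains two examples, and Section 7 concludes. All proofs are in the Supplementary Material at the end.

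## 2. Model Framework

### 2.1. The subgroup model with multiple outcomes

We observe $n$ independent and identically distributed subjects, and omit the subject index where possible. A subject belongs to an unobserved subgroup $Z\in\{1,\ldots,G\}$, with $P(Z=g)=\pi_g>0$. Outcome $m$ is measured at a vector $x_m$ of times in $[0,1]$, and
$$y_m=f_{Zm}(x_m)+L_mb+\varepsilon_m,\qquad m=1,\ldots,M. \tag{2.1}$$
The curve $f_{gm}$ acts coordinatewise, and $b\in\mathbb R^q$ is the shared random effect. Given $Z$, we assume that $b,(x_1,\varepsilon_1),\ldots,(x_M,\varepsilon_M)$ are independent, with $E(b\mid Z)=0$ and $E(\varepsilon_m\mid Z,x_m)=0$. Their laws are otherwise arbitrary and may depend on $Z$. In particular, serial dependence is unrestricted.

In a *fixed design*, all subjects have the same times, and $L_m$ is a known matrix of full column rank $q$. This allows random slopes. In a *random design*, the times and their number may vary between subjects, $q=1$, and $L_m$ is a vector of ones. Lv et al. (2020) use (2.1) with a random intercept.

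Define the *level* $V_m=(L_m^TL_m)^{-1}L_m^Ty_m$ and the *contrast* $W_m=(x_m,\,y_m-L_mV_m)$. The record of outcome $m$ is equivalent to $Y_m=(W_m,V_m)$. We have
$$V_m=b+e_m,\qquad\text{where } b,\ \xi_1=(W_1,e_1),\ldots,\xi_M=(W_M,e_M)\text{ are independent given }Z. \tag{2.2}$$
In general $W_m$ and $e_m$ are dependent, so levels and contrasts cannot be used as separate outcomes.

A *representation* is any model (2.1) that gives the observed law. A feature is *identified* if it is the same, up to relabeling, in all representations with at most $G$ subgroups. The bound is needed because a subgroup can usually be split further.

### 2.2. One outcome, or two independent outcomes

With one outcome and a fixed design, every law with a finite mean has a representation with one subgroup. Thus, no number of visits identifies $G\ge2$ subgroups.

Now take $M=2$ and $b=0$, and let $\alpha_g$ and $\gamma_g$ be the laws of $\xi_1$ and $\xi_2$ in subgroup $g$. Then
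$$\pi_1\alpha_1\otimes\gamma_1+\pi_2\alpha_2\otimes\gamma_2=\pi_1(\alpha_1-\delta\alpha_2)\otimes\gamma_1+\alpha_2\otimes(\pi_2\gamma_2+\delta\pi_1\gamma_1). \tag{2.3}$$
If $0<\delta<1$ and $\alpha_1\ge\delta\alpha_2$, the right side is another mixture of product laws. This is the ambiguity found by Hall and Zhou (2003).

## 3. Identification

### 3.1. Kruskal's theorem with a shared random effect

Let $M\ge2$. Put $e_0=-b$, and let $W_0$ be a constant. Suppose that $V_1,\ldots,V_M$ have finite moments of all orders. Then so do $e_0,\ldots,e_M$ in every representation, because independent summands inherit the finite moments of their sum. For bounded measurable $h$, define the formal power series
$$\phi_{gm}(h;s)=\sum_{j\ge0}\frac1{j!}E\{h(W_m)(s^Te_m)^j\mid Z=g\},\qquad m=0,\ldots,M,$$
in $q$ variables $s$. No convergence is required. Write $\phi_{gm}$ for this family of series, indexed by $h$.

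Let $\mathbb K$ be the field of quotients of complex formal power series in $q$ variables. We say that $\rho\in\mathbb K$ has a *rational addition theorem* if $\rho(s_1+\cdots+s_M)$ is a quotient of two finite sums of products $a_1(s_1)\cdots a_M(s_M)$ of power series. Such $\rho$ form a field $\mathcal E$. It contains rational functions, exponentials and, for $q=1$, elliptic functions.

The Kruskal rank of a family is the largest $k$ such that any $k$ members are linearly independent. Let $k_m$ be the Kruskal rank of $\phi_{1m},\ldots,\phi_{Gm}$ over $\mathcal E$. Here, a linear relation means that $\sum_g\rho_g(s)\phi_{gm}(h;s)=0$ for all $h$, with $\rho_g\in\mathcal E$.

**Lemma 1.** *Let $0\le m\le M$.*

*(a) $k_m$ is at least the ordinary Kruskal rank of the $G$ subgroup laws of $W_m$.*

*(b) $k_m=G$ if $e_m$ is normal in each subgroup, with $G$ distinct covariance matrices.*

*(c) $k_m=G$ if the moments of $e_m$ of orders two and higher, taken over all subgroups, are algebraically independent over $\mathbb Q$.*

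Condition (c) is generic. It holds almost surely under any random choice of the laws for which every finite set of these moments has a joint density.

**Theorem 1.** *Let $M\ge2$ and $G\ge2$, and let $V_1,\ldots,V_M$ have finite moments of all orders. Suppose that one of the following holds.*

*(a) The ranks satisfy*
$$\sum_{m=0}^M(k_m-1)\ge2G-1. \tag{3.1}$$

*(b) For each $m=0,\ldots,M$, the family $(\phi_{gm})_g$ has the same rank over $\mathcal E$ as over $\mathbb C$. In addition, $\sum_g\pi_g\,\phi_{g0}\otimes\cdots\otimes\phi_{gM}$ has no other expression as a sum of at most $G$ complex rank-one tensors.*

*Then $G$, the proportions $\pi_g$ and all $\phi_{gm}$ are identified, and hence so are the mean curves at the visit times. If the $V_m$ have finite moment generating functions near zero, then the laws of $b,\xi_1,\ldots,\xi_M$ in every subgroup are identified.*

**Remark 1.** The conditions concern the true model only. The laws in a competing representation are arbitrary. Part (b) says that the algebraic uniqueness which would identify the mixture if $b$ were observed still identifies it when $b$ is hidden.

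**Remark 2.** The sum in (3.1) starts at $m=0$. Differencing and then applying Kruskal's theorem omits this term and uses only the ranks of the contrasts, so it never succeeds with two outcomes. In contrast, suppose that the random effects satisfy Lemma 1(b) or (c). Then (3.1) becomes $\sum_{m=1}^M(k_m-1)\ge G$.

If the contrast laws in each outcome are merely distinct, $G$ outcomes therefore suffice. Without a random effect, the sharp number under distinctness is $2G-1$ (Tahmasebi, Motahari and Maddah-Ali (2018)). If $e_1$ and $e_2$ also satisfy (b) or (c), two outcomes identify any number of subgroups, even with only $q$ visits each, when differencing leaves no data.

### 3.2. Two outcomes without higher moments

For two outcomes with informative contrasts, neither higher moments nor the field $\mathcal E$ are needed. Let $\beta_g$ be the characteristic function of $b$ in subgroup $g$.

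**Theorem 2.** *Let $M=2$. Suppose that, for $m=1,2$, the $G$ subgroup laws of $W_m$ are linearly independent.*

*(a) If no two of $\beta_1,\ldots,\beta_G$ coincide on a neighborhood of zero, then $G$, the $\pi_g$, and the law of each $Y_m$ in each subgroup are identified.*

*(b) Suppose that the visit times are independent of $Z$. If $b$ has the same law in two subgroups $g\ne l$, and $\alpha_g\ge\delta\alpha_l$ for some $\delta>0$, then the proportions are not identified.*

**Remark 3.** Consider a fixed design in which $b$ has a finite moment generating function near zero and the $\alpha_g$ have bounded density ratios, as for multivariate $t$ errors with common degrees of freedom. Under the contrast condition, the subgroups are then identified if and only if their random-effect laws are distinct. Part (b) also applies to errors that are normal mixtures, with $k_0=1$ and $k_1=k_2=G$. Hence $2G-1$ in (3.1) cannot be lowered.

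## 4. Methodology

From now on, $M=2$ and $b$ is a random intercept, with variance $\sigma_g^2$ in subgroup $g$. The number of visits is bounded, so $W_m$ can be coded as a Euclidean vector.

### 4.1. Membership scores

Let $\chi_m=\chi_m(W_m)$ be the feature vector of a Gaussian kernel. It lies in a separable Hilbert space and has norm one, and integrating it is injective on finite signed measures. Let $\Gamma_m$ and $\dot\Gamma_m$ be the operators whose $g$th columns are $E(\chi_m\mid Z=g)$ and $E(e_m\chi_m\mid Z=g)$. The contrast condition of Theorem 2 says that $\Gamma_1$ and $\Gamma_2$ have rank $G$.

Put $\Pi=\mathrm{diag}(\pi_g)$, $\Lambda=\mathrm{diag}(\sigma_g^2)$, $\mu_m=E\chi_m$ and $K_{jl}=E(V_1^jV_2^l\,\chi_1\otimes\chi_2)$. By (2.2),
$$K_{00}=\Gamma_1\Pi\Gamma_2^*,\quad K_{10}=\dot\Gamma_1\Pi\Gamma_2^*,\quad K_{01}=\Gamma_1\Pi\dot\Gamma_2^*,\quad K_{11}=\dot\Gamma_1\Pi\dot\Gamma_2^*+\Gamma_1\Pi\Lambda\Gamma_2^*. \tag{4.1}$$
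Reduce each $\chi_m$ to any $G$ linear coordinates in which $\Gamma_m$ is invertible. Then
$$N:=(K_{11}-K_{10}K_{00}^{-1}K_{01})K_{00}^{-1}=\Gamma_1\Lambda\Gamma_1^{-1}. \tag{4.2}$$
The unknown dependence between levels and contrasts cancels, and the eigenvalues of the observable matrix $N$ are the random-effect variances.

If these are distinct, the spectral projections of $N$ are $H_g=\Gamma_1E_{gg}\Gamma_1^{-1}$, where $E_{gg}$ is the $g$th diagonal matrix unit. Define the *membership scores*
$$\omega_{g1}=\mu_2^TK_{00}^{-1}H_g\chi_1,\qquad\omega_{g2}=\chi_2^TK_{00}^{-1}H_g\mu_1. \tag{4.3}$$
Since $\mu_m=\Gamma_m\pi$, the score $\omega_{gm}$ is the $g$th entry of $\Gamma_m^{-1}\chi_m$. Thus $E(\omega_{gm}\mid Z)=1\{Z=g\}$. Given $Z$, a score from one outcome is independent of the whole record of the other. It can therefore replace the unknown membership indicator in a regression of that outcome.

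### 4.2. The estimation procedure

Let $B(x)$ be the B-spline basis of a fixed order at least $r$, with $J$ equally spaced knots.

**Algorithm 1**

*Step 1.* Compute the sample means $\hat K_{jl}$ and $\hat\mu_m$. Let $\hat G$ be the number of singular values of $\hat K_{00}$ above $n^{-1/4}$. Reduce $\chi_1$ and $\chi_2$ to their coordinates on the leading $\hat G$ left and right singular vectors.

*Step 2.* Compute $\hat N$ from (4.2).

*Step 3.* Order its spectral projections $\hat H_g$ by increasing eigenvalue. Compute the scores $\hat\omega_{igm}$ from (4.3), and put $\hat\pi_g=n^{-1}\sum_i\hat\omega_{ig1}$.

*Step 4.* Put $\hat f_{gm}=B^T\hat\theta_{gm}$, where $\hat\theta_{gm}$ solves
$$\sum_{i=1}^n\hat\omega_{ig,3-m}\sum_jB(x_{ijm})\{y_{ijm}-B(x_{ijm})^T\theta\}=0.$$

In a fixed design, $B$ is replaced by the indicators of the visit times. If a step is undefined, the output is arbitrary. All computations reduce to linear algebra on $n\times n$ kernel matrices and spline matrices.

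### 4.3. A variant for a common error law

Equal variances can be handled when a scalar linear contrast $w$ of outcome 2 satisfies
$$w=d_Z+\epsilon,\qquad d_1<\cdots<d_G,\qquad\epsilon\text{ independent of }Z. \tag{4.4}$$
The $d_g$ and the law of $\epsilon$ are unknown. Let $\hat u(t)$ and $\hat v(t)$ be the sample means of $e^{itw}\chi_1$ and $we^{itw}\chi_1$, and write $a\wedge c=ac^T-ca^T$. Replace Step 2 by the following linear least squares problem.

*Step 2′.* Let $\hat N$ minimize $\int_{-1}^1\|\hat u\wedge(\hat v-N\hat u)\|_F^2\,dt$ over real matrices $N$ with trace zero.

## 5. Asymptotic Properties

We use the following conditions, with fixed positive constants $c_0$ and $C_0$.

A1. Each $\pi_g$, and the $G$th singular values of $\Gamma_1$ and $\Gamma_2$, are at least $c_0$.

A2. The number of visits, $Eb^4$, and $E(\varepsilon_{jm}^2\mid Z,x_m)$ are at most $C_0$.

A3. For an integer $r\ge1$, each $f_{gm}$ has $C^r[0,1]$ norm at most $C_0$.

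A4. In a random design, the measure $A\mapsto E(\#\{j:x_{jm}\in A\}\mid Z=g)$ has a density between $c_0$ and $C_0$, for all $g$ and $m$.

Assumption A1 quantifies the contrast condition of Theorem 2. Assumption A2 asks for only two moments of the errors. Label the subgroups by increasing variance, and let $\kappa=\min_{g\ne l}|\sigma_g^2-\sigma_l^2|$, with $\kappa=1$ if $G=1$. In Lemma 2 and Theorem 3 the model may change with $n$, so the bounds are uniform.

Let $c_{gm}$ be the $g$th row of the pseudoinverse $\Gamma_m^+$. The estimated scores are linear in the features, and we write $\hat\omega_{gm}=\langle\hat c_{gm},\chi_m\rangle$.

**Lemma 2.** *Under A1–A3, if $n\kappa^2\to\infty$, then $P(\hat G=G)\to1$ and $\|\hat c_{gm}-c_{gm}\|=O_p\{(n\kappa^2)^{-1/2}\}$.*

**Theorem 3.** *Under A1–A4, if $n\kappa^2\to\infty$, then $P(\hat G=G)\to1$ and $(\hat\pi_g-\pi_g)^2=O_p\{(n\kappa^2)^{-1}\}$. In a random design with $J^2=o(n)$,*
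$$\|\hat f_{gm}-f_{gm}\|_2^2=O_p(J^{-2r})+O_p\Big(\frac Jn\Big)+O_p\Big(\frac1{n\kappa^2}\Big).$$
*In a fixed design, the squared error at each visit time is $O_p\{(n\kappa^2)^{-1}\}$.*

**Theorem 4.** *Let $c_0$ be sufficiently small and $C_0$ sufficiently large. Consider the random-design models that satisfy A1–A4, with $G=2$, two visits per outcome, and variance gap $\kappa\in(0,1/2]$. There is $c>0$, not depending on $\kappa$, such that for all large $n$ and every estimator $\tilde f$, one of these models has*
$$P\Big[\max_{g,m}\|\tilde f_{gm}-f_{gm}\|_2^2\ge c\Big\{n^{-2r/(2r+1)}+\min\Big(1,\frac1{n\kappa^2}\Big)\Big\}\Big]\ge c.$$
*This holds even if the estimator is given $b_1,\ldots,b_n$.*

**Remark 4.** With $J\asymp n^{1/(2r+1)}$, the two bounds match whenever $n\kappa^2\to\infty$. The rate for known memberships is attainable exactly when $\kappa\gtrsim n^{-1/(4r+2)}$. Hiding the random effects costs nothing in rate.

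**Theorem 5.** *Consider a fixed model with a fixed design, finite second moments, A1 and (4.4). Algorithm 1 with Step 2′ satisfies $P(\hat G=G)\to1$. It estimates the $c_{gm}$, the $\pi_g$ and the curves at the visit times with error $O_p(n^{-1/2})$. The random-effect laws may be equal or different.*

Short records generally do not determine individual memberships, so the benchmark for classification is the Bayes error. Let $\hat p_g$ be the nearest-neighbor regression of $\hat\omega_{g2}$ on $Y_1$, and $\hat q_g$ that of $\hat\omega_{g1}$ on $W_2$. Use $\lfloor\sqrt n\rfloor$ neighbors, with ties handled as in Stone (1977).

**Corollary 1.** *Take a fixed model that satisfies the conditions of Theorem 3 or 5. Assign a new subject to the subgroup maximizing $\hat p_g(Y_1)\hat q_g(W_2)/\hat\pi_g$. The error probability converges to the Bayes error based on $(Y_1,W_2)$.*

## 6. Examples

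### 6.1. Ordinary ranks do not suffice

Take two outcomes with one visit each. For real $a$, let $e_0,e_1,e_2$ be independent integers with probabilities proportional to $e^{-(j-a)^2}$. Subtract their common mean, which leaves $V_m=e_m-e_0$ unchanged. Completing the square shows that the law of $(V_1,V_2)$ is
$$P_a(v)\propto e^{-v_1^2-v_2^2+(v_1+v_2)^2/3}\,\vartheta\Big(a-\frac{v_1+v_2}3\Big),\qquad\vartheta(x)=\sum_{j\in\mathbb Z}e^{-3(j-x)^2}.$$
The function $\vartheta$ is even and has period one. Thus $P_a$ is proportional to a combination of three fixed measures, indexed by $v_1+v_2$ modulo 3, with coefficient vector $\tau(a)=(\vartheta(a),\vartheta(a-\tfrac13),\vartheta(a-\tfrac23))$.

We have $\tau(0)\approx(1.100,0.985,0.985)$ and $\tau(\tfrac12)\approx(0.947,1.061,1.061)$, where the last two entries of each vector are exactly equal. Hence some positive combination of them is $(1,1,1)$. Adding $\tfrac13$ to $a$ permutes the entries cyclically. It follows that a mixture of $P_0$ and $P_{1/2}$ equals a mixture of $P_{1/3}$ and $P_{5/6}$, and the subgroup laws are not identified.

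All three ordinary Kruskal ranks equal two, so (3.1) would hold with ordinary ranks. The ratio of the moment generating functions for $a=\tfrac12$ and $a=0$ is, up to scaling, the Jacobi elliptic function $\theta_2/\theta_3$. Hence $k_0=k_1=k_2=1$.

### 6.2. The balanced designs of Lv et al.

These designs have three subgroups and two outcomes. In each of their five error settings, the error law is the same in all subgroups. Take $T\ge3$ equally spaced visits, including 0 and 1.

For the first outcome, the mean changes from 0 to 1 are $-5(e-1)$, $e^2-1$ and $-6$, which are distinct. For the second, the curves are $2.5\cos2\pi x$, $-2.5\cos2\pi x$ and $2.5x$ up to constants, and no two are parallel on the grid. Distinct translates of a law are linearly independent, as its characteristic function is nonzero near zero. Thus A1 holds, and (4.4) holds after exchanging the outcomes. Theorem 5 gives root-$n$ estimation from three visits in all five settings.

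## 7. Conclusion

A shared random effect is usually treated as a nuisance in cluster analysis. When its law varies between subgroups, it can supply the additional outcome that nonparametric identification requires. Under A1–A4 and distinct variances, two short outcomes then give the same minimax rate as if the random intercept were observed.

Some questions remain. Theorem 1 gives no rate, and our rates require A1, which excludes subgroups with the same contrast law in one outcome. Random visit times must be independent across outcomes given the subgroup. The rule in Corollary 1 does not use the level $V_2$. We have not studied finite-sample performance.

## Supplementary Material

We use one elementary fact twice. For a field $F$ of characteristic zero, quotients of elements of $F[[t_1,\ldots,t_p]]$ embed in the iterated Laurent field $F((t_1))\cdots((t_p))$. There, derivatives act term by term, so an element annihilated by every $\partial/\partial t_j$ lies in $F$.

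### S1. Proof of Theorem 1

Let $\Omega$ be the field of quotients of $\mathbb C[[s_1,\ldots,s_M]]$, and put $s_0=-(s_1+\cdots+s_M)$. Any $M$ of the blocks $s_0,\ldots,s_M$ can serve as coordinates. Let $\mathbb K_m=\{\rho(s_m):\rho\in\mathbb K\}$, and let $\mathbb K_{-m}$ be the subfield generated by the $\mathbb K_j$ with $j\ne m$. By the definition of $\mathcal E$,
$$\mathbb K_m\cap\mathbb K_{-m}=\mathcal E_m:=\{\rho(s_m):\rho\in\mathcal E\}.$$
Let $\mathbb F$ be the field generated by $\mathcal E_0,\ldots,\mathcal E_M$. Then $\mathbb F\subset\mathbb K_{-m}$ for every $m$.

**Lemma S1.** *Let $u_1,\ldots,u_p$ be families of series, indexed by $h$, that are linearly independent over $\mathcal E$. Then the families $u_i(\cdot\,;s_m)$ are linearly independent over $\mathbb K_{-m}$.*

*Proof.* Otherwise, take a nontrivial relation $\sum_ic_iu_i(h;s_m)=0$, valid for all $h$, with $c_i\in\mathbb K_{-m}$ and with the fewest nonzero coefficients. Scale one of them to be 1.

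Fix $m'\ne m$, and use the blocks other than $s_{m'}$ as coordinates. Let $\partial$ be the derivative in any coordinate outside $s_m$. It annihilates $\mathbb K_m$. By the chain rule, it maps each $\mathbb K_j$ into itself, and hence $\mathbb K_{-m}$ into itself. Thus $\sum_i(\partial c_i)u_i=0$ is a shorter relation, and all $\partial c_i$ vanish.

By the fact above, $c_i\in\mathbb K_m$. Hence $c_i\in\mathcal E_m$, which contradicts independence over $\mathcal E$. ∎

*Reduction to a tensor identity.* Mark a second representation, with $G'\le G$ subgroups, by primes. Since $\sum_{m\ge1}s_m^TV_m=\sum_{m\ge0}s_m^Te_m$, equality of the observed laws gives
$$\sum_g\pi_g\prod_{m=0}^M\phi_{gm}(h_m;s_m)=\sum_l\pi'_l\prod_{m=0}^M\phi'_{lm}(h_m;s_m)\tag{S.1}$$
for all $h_0,\ldots,h_M$.

For each $m$, choose from among the $\phi_{gm}$ and $\phi'_{lm}$ a basis $(u_{mi})_i$ of their joint span over $\mathcal E$. Let $v_{gm}$ and $v'_{lm}$ be the coordinate vectors, evaluated at $s_m$, so that their entries lie in $\mathcal E_m$. The array
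$$A=\sum_g\pi_g\,v_{g0}\otimes\cdots\otimes v_{gM}-\sum_l\pi_l'\,v'_{l0}\otimes\cdots\otimes v'_{lM}$$
has entries in $\mathbb F$, and (S.1) reads
$$\sum_{i_0,\ldots,i_M}A_{i_0\cdots i_M}\prod_{m=0}^Mu_{mi_m}(h_m;s_m)=0.$$
Fix $h_1,\ldots,h_M$. The coefficient of each $u_{0i_0}$ lies in $\mathbb K_{-0}$, so it vanishes by Lemma S1. In each resulting identity, fix $h_2,\ldots,h_M$. The coefficient of each $u_{1i_1}$ lies in $\mathbb K_{-1}$, so it also vanishes. Continuing gives $A=0$. We thus have two decompositions of one tensor over $\mathbb F$.

*Case (a).* Kruskal's theorem holds over any field in the following form (Kruskal (1977); Sidiropoulos and Bro (2000); Lovitz and Petrov (2023)). If a sum of $G\ge2$ nonzero rank-one tensors with at least three modes has Kruskal ranks satisfying $\sum_m(k_m-1)\ge2G-1$, then every decomposition into at most $G$ nonzero rank-one tensors has the same terms. Linear independence of coordinate vectors is unchanged by extending $\mathcal E_m$ to $\mathbb F$. Hence $G'=G$ and the terms agree.

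*Case (b).* By the rank assumption, each basis can be chosen to extend a $\mathbb C$-basis of the span of $(\phi_{gm})_g$. Then all $v_{gm}$ have complex entries.

Suppose that the primed terms are not a permutation of the unprimed terms. This, and the fact that they are nonzero, is witnessed by finitely many nonzero polynomial expressions in the entries of the $v'_{lm}$. Consider the $\mathbb C$-algebra generated by these entries and the inverses of the witnesses. By Hilbert's Nullstellensatz, it has a $\mathbb C$-algebra homomorphism to $\mathbb C$. Applying it to $A=0$ gives a different complex decomposition with at most $G$ terms. The $u_{mi}$ are independent over $\mathbb C$, so this contradicts the assumption. Again the terms agree.

*Recovery of the factors.* After relabeling, (S.1) now holds term by term. Setting all $h_m=1$ and all $s_m=0$ gives $\pi_g=\pi'_g$. The series $\ell_m=\log\{\phi_{gm}(1;\cdot)/\phi'_{gm}(1;\cdot)\}$ satisfy $\sum_{m=0}^M\ell_m(s_m)=0$. As in Kotlarski's argument, differentiating in $s_1$ and $s_2$ shows that $\ell_0$ has zero Hessian. It has no constant or linear term, because the random effects have mean zero. Thus $\ell_0=0$.

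Setting $h_j=1$ and $s_j=0$ for $j\notin\{0,m\}$ now gives $\phi_{gm}=\phi'_{gm}$. The terms of degrees zero and one determine the law of $W_m$ and $E(e_m\mid W_m)$ in each subgroup, and hence the mean curve. Exponential moments also pass to independent summands. When they exist, the series determine the measures $E\{h(W_m)1(e_m\in\cdot)\mid Z=g\}$, and hence the laws. ∎

### S2. Proof of Lemma 1

(a) If $k$ subgroup laws of $W_m$ are independent, there are $h_1,\ldots,h_k$ for which the corresponding matrix $\phi_{gm}(h_j;0)$ is nonsingular. The determinant of $\phi_{gm}(h_j;s)$ then has a nonzero constant term. This gives independence over $\mathbb K$, and so over $\mathcal E$.

(b) Take $h=1$, and suppose that $\sum_g\rho_g(s)\exp(\nu_g^Ts+s^T\Sigma_gs/2)=0$ with $\rho_g\in\mathcal E$ not all zero. Put $s=s_1+\cdots+s_M$ and clear denominators. The coefficients become finite sums of products, not all zero.

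Substitute $s_1=xc_1$ and $s_j=yc_j$ for $j\ge2$, with scalar variables $x$ and $y$. Choose $(c_1,\ldots,c_M)$ so that the lowest homogeneous part of some nonzero coefficient does not vanish there, and so that the numbers $\lambda_g=c_1^T\Sigma_g(c_2+\cdots+c_M)$ are distinct. This excludes only finitely many proper algebraic sets. Absorbing the factors that depend on one variable gives
$$\sum_{g=1}^G\sum_{j=1}^pa_{gj}(x)\,d_j(y)\,e^{\lambda_gxy}=0,$$
where the series $d_j$ are independent over $\mathbb C$ and the $a_{gj}$ are not all zero.

For $1\le l\le G$ and $0\le i<p$, apply the operator $(\partial_y-\lambda_lx)^i\prod_{l'\ne l}(\partial_y-\lambda_{l'}x)^p$. This yields a square homogeneous linear system for the quantities $a_{gj}(x)e^{\lambda_gxy}$, with entries that are polynomials in $x$.

If $g\ne l$, the entry has degree at most $i+p(G-2)<p(G-1)$. If $g=l$, it has degree at most $p(G-1)$, and the coefficient of $x^{p(G-1)}$ is $d_j^{(i)}(y)\prod_{l'\ne l}(\lambda_l-\lambda_{l'})^p$. The top coefficient of the determinant is therefore a nonzero multiple of the $G$th power of the Wronskian of $d_1,\ldots,d_p$. Independent power series have a nonzero Wronskian. Hence all $a_{gj}$ vanish, a contradiction.

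(c) Let $\rho\in\mathcal E$, and let $F\subset\mathbb K$ be generated over $\mathbb C$ by the finitely many factors $a_1$ in its addition theorem. Expand $\rho(s_1+\cdots+s_M)$ in $s_2,\ldots,s_M$. By the Laurent embedding, the coefficients lie in $F$. By Taylor's formula, they include nonzero multiples of all derivatives of $\rho$. Since $F$ has finite transcendence degree, the successive derivatives of $\rho$ in any direction $c$ are algebraically dependent. Thus $\rho(tc)$, when defined, satisfies a nontrivial algebraic differential equation.

The coefficients of a formal power series satisfying such an equation lie in a finitely generated extension of $\mathbb Q$ (Hurwitz (1889); see Denef and Lipshitz (1984)). Multiplying by a power of $t$ extends this to Laurent series.

Now suppose, after relabeling, that $\phi_{1m}(1;s)=\sum_{g\ge2}\rho_g(s)\phi_{gm}(1;s)$. Restrict to a line $s=tc$, with $c\in\mathbb Q^q\setminus\{0\}$, on which no denominator vanishes identically. Then all the numbers $E\{(c^Te_m)^j\mid Z=1\}$, $j\ge2$, lie in a finitely generated extension of the field generated by the other subgroups' moments of orders two and higher. By assumption, these infinitely many numbers are algebraically independent over that field. This is a contradiction. ∎

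### S3. Proof of Theorem 2

(a) Let $P_{gm}$ be the law of $Y_m$ in subgroup $g$. Choose bounded maps $h_m$ into $\mathbb R^G$ such that $E\{h_m(W_m)\mid Z=g\}$ is the $g$th unit vector. Consider a second representation with $G'\le G$.

In both representations, $Y_1$ and $W_2$ are independent given the subgroup. Integrating the $g$th entry of $h_2$ against their joint law shows that $\pi_gP_{g1}$ lies in the span of the $P'_{l1}$. The $P_{g1}$ are independent, so $G'=G$ and the two spans agree. The same holds for outcome 2. Thus
$$P'_{l1}=\sum_gR_{lg}P_{g1},\qquad P'_{l2}=\sum_gS_{lg}P_{g2},$$
with invertible matrices $R$ and $S$ whose rows sum to one.

Let $A_m(s)$ have $g$th column $E\{h_m(W_m)e^{is^TV_m}\mid Z=g\}$. It is invertible near zero, because $A_m(0)=I$. For small $s$ and $t$, (2.2) gives
$$E\{h_1h_2^Te^{is^TV_1+it^TV_2}\}=A_1(s)\,\Pi D(s,t)\,A_2(t)^T,\qquad D=\mathrm{diag}\Big\{\frac{\beta_g(s+t)}{\beta_g(s)\beta_g(t)}\Big\},$$
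where $\Pi=\mathrm{diag}(\pi_g)$. The second representation has $A_1'=A_1R^T$ and $A_2'=A_2S^T$. Hence $\Pi D=R^T\Pi'D'S$ near zero, and $\Pi=R^T\Pi'S$ at zero. Diagonal matrices commute, so $DR^T=R^TD'$ and $SD=D'S$. Therefore, if $R_{lg}\ne0$ or $S_{lg}\ne0$, then $D_{gg}=D'_{ll}$ near zero.

If two diagonal entries of $D$ agreed near zero, the ratio $\varrho$ of the corresponding characteristic functions would satisfy $\varrho(s+t)=\varrho(s)\varrho(t)$ there. Since $\nabla\varrho(0)=0$, this forces $\varrho=1$ near zero, which is excluded. So row $l$ of $R$ and row $l$ of $S$ each have one nonzero entry, in the same position and equal to one. Thus $R=S$ is a permutation matrix, and $\Pi=R^T\Pi'R$.

(b) Apply (2.3) to the two subgroups, and give both new subgroups the common law of $b$. The observed law is unchanged. The new laws have the same visit distribution as the old, and their conditional means are linear combinations of the old curves, so they satisfy (2.1). Letting $\delta$ decrease to zero gives a continuum of proportions. ∎

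### S4. Proof of Lemma 2

By A1–A3 and conditional independence, $E\{(1+V_1^2)(1+V_2^2)\}$ is bounded. Hence $\hat K_{jl}-K_{jl}$ and $\hat\mu_m-\mu_m$ are $O_p(n^{-1/2})$ in Hilbert–Schmidt norm. The operator $K_{00}$ has rank $G$, with $G$th singular value at least $c_0^3$. Weyl's inequality gives $P(\hat G=G)\to1$.

Let $U_m$ hold the singular vectors chosen in Step 1. We have $\|(I-U_1U_1^*)K_{00}\|\le2\|\hat K_{00}-K_{00}\|$, and $\Pi\Gamma_2^*$ has a right inverse of norm at most $c_0^{-2}$. Together with the symmetric argument, this gives
$$\|U_mU_m^*\Gamma_m-\Gamma_m\|=O_p(n^{-1/2}).$$
So, with probability tending to one, $\tilde\Gamma_m=U_m^*\Gamma_m$ has singular values in $[c_0/2,\sqrt G]$.

Identity (4.2) holds for the population operators in these coordinates. Hence $\tilde\Gamma_1^{-1}\hat N\tilde\Gamma_1=\Lambda+O_p(n^{-1/2})$. Put $\eta=(n\kappa^2)^{-1/2}$. Then $\eta\to0$, and $n^{-1/2}=O(\eta)$ because $\kappa$ is bounded.

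On the circle of radius $\kappa/2$ about $\sigma_g^2$, the resolvent of $\Lambda$ has norm $2/\kappa$, and the perturbation changes it by $O_p(n^{-1/2}\kappa^{-2})$. Integrating around the circle shows that the spectral projection changes by $O_p(\eta)$. With probability tending to one, the circle thus encloses one eigenvalue, which is real because $\hat N$ is real. Hence $\hat H_g-H_g=O_p(\eta)$.

By (4.3), $\hat c_{gm}$ is within $O_p(\eta)$ of the $g$th row of
$$\tilde\Gamma_m^{-1}U_m^*=(U_mU_m^*\Gamma_m)^+=\Gamma_m^++O_p(n^{-1/2}).\qquad∎$$

### S5. Proof of Theorem 3

Since $\hat\pi_g=\langle\hat c_{g1},\hat\mu_1\rangle$ and $\pi_g=\langle c_{g1},\mu_1\rangle$, the first two claims follow from Lemma 2.

For the curves, take $m=1$; the other case is symmetric. Scale $B$ by $\sqrt J$. By standard spline theory (de Boor (2001)), $\|B(x)\|^2\le CJ$ and $\|B^T\theta\|_2\asymp\|\theta\|$, and some $\theta^*$ satisfies $\|f_{g1}-B^T\theta^*\|_\infty\le CJ^{-r}$. Put
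$$Q_i=\sum_jB(x_{ij1})B(x_{ij1})^T,\qquad\zeta_i=\sum_jB(x_{ij1})\{y_{ij1}-B(x_{ij1})^T\theta^*\}.$$
Then $E\|Q_i\|_F^2\le CJ^2$ and $E\|\zeta_i\|^2\le CJ$.

Let $X_i$ be any square-integrable vector function of $Y_{i1}$. The sample mean of $X_i\otimes\chi_{i2}$ is within $O_p\{(E\|X\|^2/n)^{1/2}\}$ of its expectation. Apply this operator to $\hat c_{g2}$. Conditional independence of $Y_1$ and $W_2$, and Lemma 2, give
$$\frac1n\sum_i\hat\omega_{ig2}X_i=\sum_l\pi_lE(X\mid Z=l)\{1(l=g)+O_p(\eta)\}+O_p\{(E\|X\|^2/n)^{1/2}\}.\tag{S.2}$$

By A4, the eigenvalues of each $E(Q\mid Z=l)$ are bounded above and away from zero. Since $J^2=o(n)$, (S.2) shows that $n^{-1}\sum_i\hat\omega_{ig2}Q_i$ has an inverse of norm $O_p(1)$.

Also by A4, $\|E(\zeta\mid Z=l)\|\le C\|f_{l1}-B^T\theta^*\|_2$. This is $O(J^{-r})$ for $l=g$ and $O(1)$ otherwise. Applying (S.2) to $\zeta$ gives
$$\|\hat\theta_{g1}-\theta^*\|=O_p\{J^{-r}+(J/n)^{1/2}+\eta\},$$
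which proves the bound. In a fixed design, the same argument applies with a basis of bounded dimension and no approximation error. ∎

### S6. Proof of Theorem 4

Let each outcome have two independent uniform visit times. For $a=0,1$, let $F_a$ be the law of $\xi_m$ when the curve is $ax$ and the errors are independent standard normal. Take
$$\pi_1=\pi_2=\tfrac12,\quad\alpha_1=\tfrac12(F_0+F_1),\quad\alpha_2=F_1,\quad\gamma_1=F_0,\quad\gamma_2=F_1,$$
with random-effect laws $\nu_1=N(0,1)$ and $\nu_2=N(0,1+\kappa)$.

Let $\delta=\frac14\min\{1,(n\kappa^2)^{-1/2}\}$. Form a second model from the right side of (2.3), keeping $\nu_1$ and $\nu_2$ for its two terms. The contrast laws under $F_0$ and $F_1$ differ. Hence both models satisfy A1–A4, with constants that do not depend on $\delta$ or $\kappa$. The curve $f_{22}$ is $x$ in the first model and $x/(1+\delta)$ in the second, an $L_2$ distance of at least $\delta/3$.

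Let $P$ and $P'$ be the two laws of $(b,\xi_1,\xi_2)$. Then
$$P'-P=\tfrac\delta2(\nu_2-\nu_1)\otimes\alpha_2\otimes\gamma_1,\qquad P\ge\tfrac14\nu_1\otimes\alpha_2\otimes\gamma_1.$$
Their chi-squared divergence is therefore at most $\delta^2\{(1-\kappa^2)^{-1/2}-1\}\le\delta^2\kappa^2$. For $n$ subjects, it is at most $e^{1/16}-1$. Le Cam's two-point bound gives the second term of the rate, even when the $b_i$ are observed.

For the first term, reveal the memberships as well, and let $f_{12}$ in the first model vary in a small fixed $C^r$ ball about zero. This preserves A1, because the law of $W_2$ changes little in total variation. What remains is Gaussian regression with at most $2n$ observations, whose minimax squared $L_2$ rate in probability is $n^{-2r/(2r+1)}$ (Stone (1982)). The larger of the two terms is at least half their sum. ∎

### S7. Proof of Theorem 5

The analysis of Step 1 in S4 uses only A1. Let $\psi$ be the characteristic function of $\epsilon$, and put $z(t)=(e^{itd_g})_g$. In the reduced coordinates, the population versions of $\hat u$ and $\hat v$ are $u=\psi\,\tilde\Gamma_1\Pi z$ and $v=-iu'$.

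Let $N=\tilde\Gamma_1\mathrm{diag}(d_g-\bar d)\tilde\Gamma_1^{-1}$, where $\bar d$ is the average of the $d_g$. This matrix has trace zero. Both $u$ and $v-Nu$ are scalar multiples of $\tilde\Gamma_1\Pi z$, so $u\wedge(v-Nu)=0$.

The map $\Delta\mapsto u\wedge\Delta u\in L_2[-1,1]$ is injective on matrices with trace zero. Indeed, if the image vanishes, then $\tilde\Gamma_1\Pi z(t)$ is an eigenvector of $\Delta$ for all small $t$. One eigenspace contains it for infinitely many such $t$, and hence for all $t$ by analyticity. These vectors span $\mathbb C^G$, so $\Delta$ is scalar and thus zero. By compactness, the map is bounded below uniformly over the matrices $\tilde\Gamma_1$ allowed in S4.

Both $\hat u-u$ and $\hat v-v$ are $O_p(n^{-1/2})$ in $L_2[-1,1]$, and all four functions are uniformly $O_p(1)$. So the sample map is also bounded below with probability tending to one, and the sample residual at $N$ is $O_p(n^{-1/2})$. Least squares then gives $\hat N-N=O_p(n^{-1/2})$.

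The matrix $N$ has fixed distinct eigenvalues and spectral projections $H_g$. The rest of S4 and S5 applies with $\eta=n^{-1/2}$. ∎

### S8. Proof of Corollary 1

Put $\omega_{gm}=\langle c_{gm},\chi_m\rangle$. Conditional independence gives
$$E(\omega_{g2}\mid Y_1)=p_g:=P(Z=g\mid Y_1),\qquad E(\omega_{g1}\mid W_2)=q_g:=P(Z=g\mid W_2).$$
Nearest-neighbor regression with $\lfloor\sqrt n\rfloor$ neighbors is $L_2$-consistent for any bounded response and Euclidean predictor (Stone (1977)). Replacing $\omega_{gm}$ by $\hat\omega_{gm}$ changes each local average by at most $\|\hat c_{gm}-c_{gm}\|=o_p(1)$.

Hence $\hat p_g\hat q_g/\hat\pi_g\to p_gq_g/\pi_g$ in probability at a new subject. Almost surely, the limit is a positive multiple, not depending on $g$, of $P(Z=g\mid Y_1,W_2)$. The rule therefore selects a posterior mode with probability tending to one, and its excess error tends to zero. ∎
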